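\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Crosstalk tolerance of the cascade of transitions in molecular information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the rate distortion model of adaptation of Das, Rao and Iyengar, a cell recruits responses as information becomes cheaper. They proved that no recruited response is lost if responses are perfectly specific and either all benefits or all nutrient frequencies are equal. We determine how far this extends, in the worst case, when each of $n$ responses also gains up to a fraction $\sigma$ of its cognate benefit from each of the other $n-1$ nutrients. For equal cognate benefits and arbitrary frequencies, the guarantee fails at $\sigma=2/n^2+O(n^{-3})$. Beyond this threshold the cascade can be exponentially long, and we find the exact rate: at $\sigma=\nu/n^2$ with fixed $\nu>2$, the largest number of distinct active sets is $2^{(1-2/\nu)n+O(\log n)}$. If the frequencies are also equal, the tolerance is of order $1/n$. If only the frequencies are equal, the tolerance is zero for every $n\ge400$.
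\end{abstract}
\maketitle

\section{Introduction}

Enzymes are rarely specific to one substrate. A pathway expressed for one sugar may extract a little free energy from several others. Models of adaptation often neglect this crosstalk, on the expectation that a weak side activity has only a weak effect. We examine that expectation in the model of Das, Rao and Iyengar \cite{dri}, where a cell weighs the benefit of its response against the mutual information between response and environment.

As the cost of information falls, the set of responses in use, called the active set, passes through a cascade of transitions. Lemma~1 of \cite{dri} states that without crosstalk this set only grows, provided that either (a) all benefits or (b) all nutrient frequencies are equal. Case (a) is the rate distortion problem with Hamming distortion, solved by Erokhin \cite{erokhin}, and it also arises in the theory of consideration sets \cite{cdl}. With crosstalk, the simulations in \cite{dri} show responses exiting the active set. Such exits were typically not found when the crosstalk was below half of the cognate benefit. This suggests that the lemma could hold for all sufficiently weak crosstalk.

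Non-monotone supports under general distortions have been known since Berger \cite[Sec.~2.7]{berger}. The local structure of the transitions has been studied by Rose \cite{rose}, by Agmon and coworkers \cite{abot,agmon}, and recently by Zou {\it et al.} \cite{zou}. In parametric quadratic programming, exponentially long solution paths go back to Murty \cite{murty} and Fathi \cite{fathi}, and they occur for support vector machines \cite{gjm} and the Lasso \cite{my}. We know of no earlier result on how much crosstalk is needed to destroy a monotone cascade, or on how complex a cascade can be at a given level of crosstalk.

We answer both questions in case (a). Suppose there are $n$ nutrients and $n$ responses, with unit cognate benefits and crosstalk at most $\sigma$. We show that the largest possible number of responses that exit is
\[
 \Big(n-\frac{2}{n\sigma}\Big)_+ +O(1),
\]
where $x_+=\max(x,0)$. Moreover, this many responses can be made to appear in \emph{every} combination along a single cascade. The passage from monotone to exponentially long cascades therefore occurs at $\sigma\sim2/n^2$. When (a) and (b) both hold, it occurs at $\sigma$ of order $1/n$. When only (b) holds and $n\ge400$, no positive amount of crosstalk is safe. All these statements concern the worst case.

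\section{Model}

Nutrient $\alpha\in\{1,\dots,n\}$, $n\ge2$, occurs with probability $f_\alpha>0$. Response $i\in\{1,\dots,n\}$ gains a benefit $E_{i\alpha}$ from it. The cell chooses a channel $p(i|\alpha)$ to maximize
\[
 \sum_{i,\alpha}f_\alpha\,p(i|\alpha)E_{i\alpha}-\kappa^{-1}I ,
\]
where $I$ is the mutual information and $\kappa>0$. We use the standard reduction to the marginal response probabilities $p_i$ \cite{berger,cover}. The optimal marginals are the probability vectors that maximize the concave function
\[
 \Phi(p)=\sum_\alpha f_\alpha\ln J_\alpha,\qquad J_\alpha=\sum_i p_iw_{i\alpha},\qquad w_{i\alpha}=e^{\kappa E_{i\alpha}} .
\]
With $y_\alpha=f_\alpha/J_\alpha$, they are characterized by
\begin{equation}
 c_i:=\sum_\alpha w_{i\alpha}y_\alpha\le1\ \text{ for all $i$},\qquad c_i=1\ \text{ if }p_i>0 .
 \label{kkt}
\end{equation}
At any $\kappa$ where the maximizer is unique, its support is the \emph{active set}. A response \emph{exits} if it belongs to the active set at one value of $\kappa$ and not to the active set at a larger value. The cascade is \emph{monotone} if no response exits.

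Let $0<\sigma<1$. As in the simulations of \cite{dri}, we say that an instance $(f,E)$ has \emph{crosstalk at most $\sigma$} if $E_{ii}>0$ and
\[
 0\le E_{i\alpha}\le\sigma E_{ii}\qquad(\alpha\neq i).
\]
It has \emph{equal benefits} if $E_{ii}=1$ for all $i$, and \emph{equal frequencies} if $f_\alpha=1/n$ for all $\alpha$. The \emph{tolerance} of a class of instances is the supremum of those $\sigma$ for which every instance in the class with crosstalk at most $\sigma$ has a monotone cascade. It is zero if there is no such $\sigma$.

Throughout, $\varepsilon=n\sigma$ and $t=e^\kappa-1$. We write $\one$ for the all-ones vector and $\mathrm{Id}$ for the identity matrix, and a dot denotes $d/d\kappa$.

\section{Analysis of exits}

This section concerns equal benefits. We first bound the number of responses that can exit, and then give the construction that will attain the bound.

\subsection{Responses to frequent nutrients cannot exit}

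\begin{lemma}\label{upper}
There is an absolute constant $C>0$ with the following property. Suppose an instance has equal benefits and crosstalk at most $\sigma$. If response $i$ exits, then
\[
 L:=\#\{j: f_j>f_i\}\ \ge\ \frac{2}{n\sigma}-C .
\]
\end{lemma}

We may assume $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0\le1/10$, since the claim is otherwise vacuous once $C\ge2/\varepsilon_0$. All implied constants in this proof are absolute.

Put $N_{jj}=0$ and $N_{j\alpha}=(w_{j\alpha}-1)/t$ for $\alpha\ne j$. Convexity of the exponential gives $0\le N_{j\alpha}\le\sigma$. With $z=tp$,
\begin{equation}
 J=\one+z+N^{T}z .
 \label{J}
\end{equation}
Since $\varepsilon<1$, the matrix $\mathrm{Id}+N$ is invertible. Thus $\Phi$ has a negative definite Hessian on the plane $\sum p_j=1$, and the maximizer $p(\kappa)$ is unique and continuous. Condition \eqref{kkt} becomes
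\begin{equation}
 y_j+(Ny)_j\le\mu:=\frac{1-\sum_\alpha y_\alpha}{t},
 \label{kkt2}
\end{equation}
with equality for active $j$.

\medskip\noindent{\bf The exit point.}
Start from a value of $\kappa$ where $i$ is active, and let $\kappa_*$ be the next zero of $p_i$. Some set $A\ni i$ is the active set along a sequence increasing to $\kappa_*$. By the implicit function theorem, the equations $c_j=1$ $(j\in A)$ have a locally unique smooth solution through $p(\kappa_*)$ that is supported on $A$ and has total mass one. This branch agrees with the maximizer along the tail of the sequence. From now on we differentiate along the branch and evaluate at $\kappa_*$. Then \eqref{kkt2} holds, with equality on $A$, and
\begin{equation}
 p_i=0,\qquad \dot p_i\le0 .
 \label{exit}
\end{equation}
Appendix~A shows that this is impossible if $t>100n$. Assume therefore that $t\le100n$, which gives $\kappa\le3n$ and $\kappa\sigma\le3\varepsilon$.

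Let $Y=y/\mu$. By \eqref{kkt2}, $0<Y_\alpha\le1$ for all $\alpha$, and $Y_j\ge1-\varepsilon$ for $j\in A$.

\medskip\noindent{\bf The decay of the crosstalk term.}
Let $B=\kappa/t$ and $\psi(x)=(e^x-1)/x$. For $\alpha\neq j$ we have $N_{j\alpha}=E_{j\alpha}B\,\psi(\kappa E_{j\alpha})$. The function $B$ is decreasing, while $B+\kappa/2=(\kappa/2)\coth(\kappa/2)$ is increasing, so $-\frac12\le\dot B\le0$. Also $\kappa\dot B$ is bounded. Hence
\[
 N_{j\alpha}=E_{j\alpha}B\,\big(1+O(\kappa\sigma)\big),\qquad \dot N_{j\alpha}=E_{j\alpha}\dot B+O(\sigma^2).
\]
Define
\[
 a_j=\sum_{\alpha\ne j}E_{j\alpha}Y_\alpha\in[0,\varepsilon],\qquad b_j=-(\dot NY)_j=|\dot B|\,a_j+O(\sigma).
\]
Let $\chi_j=1$ if $f_j>f_i$, and $\chi_j=0$ otherwise. We claim that
\begin{equation}
 b_i-b_j\le\frac{\varepsilon}{2}\,\chi_j+O\big(\sigma(1+t)\big)\qquad(j\in A).
 \label{bb}
\end{equation}
This is immediate when $\chi_j=1$. When $f_j\le f_i$, the facts $p_i=0$ and $J_j\ge1$ give $Y_j/Y_i\le J_i\le e^{\kappa\sigma}$. Subtracting the equalities \eqref{kkt2} for $i$ and $j$, we obtain
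\[
 B(a_i-a_j)=Y_j-Y_i+O(B\kappa\sigma\varepsilon)\le O(\kappa\sigma).
\]
Since $\kappa/B=t$, it follows that $a_i-a_j\le O(\sigma t)$, which proves \eqref{bb}.

\medskip\noindent{\bf The balance of mass.}
Let $P=\sum_j(\dot z_j)_+$. Because $\sum_j\dot z_j=1+t$, we have $P\ge1+t$ and $\|\dot z\|_1\le2P$. Differentiating \eqref{J} gives
\begin{equation}
 \dot J_\alpha=\dot z_\alpha+O(\sigma P).
 \label{Jdot}
\end{equation}
Put $\xi_\alpha=-\dot y_\alpha/\mu=Y_\alpha\dot J_\alpha/J_\alpha$, so that $\|\xi\|_1\le\|\dot J\|_1=O(P)$. Differentiating \eqref{kkt2} shows that $\xi_j+(N\xi)_j+b_j=-\dot\mu/\mu$ for all $j\in A$. Therefore
\[
 \xi_j=\xi_i+b_i-b_j+O(\sigma P)\qquad(j\in A).
\]
By \eqref{exit} we have $\dot z_i\le0$, and so $\xi_i\le O(\sigma P)$. Using \eqref{bb} and \eqref{Jdot},
\[
 (\dot z_j)_+\le J_j\Big[\frac{\varepsilon\chi_j}{2(1-\varepsilon)}+O(\sigma P)\Big]\qquad(j\in A).
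\]
We sum over $A$, noting that $\sum_\alpha(J_\alpha-1)\le(1+\varepsilon)t\le2t=O(n)$. The result is
\[
 P\le\frac{\varepsilon(L+2t)}{2(1-\varepsilon)}+O(\varepsilon P).
\]
Since $t\le P$ and $P\ge1$, for small $\varepsilon_0$ this yields $\varepsilon L/2\ge1-O(\varepsilon)$, as claimed. \done

\subsection{From one tangency to exponentially many active sets}

Split the indices into a set $S$ of size $m\ge3$ and a set $K$ of size $k=n-m\ge1$. Give the nutrients in $S$ frequency $f_S$ and those in $K$ frequency $f_K$. Let all cognate benefits be $1$. Each response in $S$ gains nothing from the other nutrients in $S$, and gains $\theta\ge0$ from each nutrient in $K$. For the moment, the crosstalk of the responses in $K$ is arbitrary.

The responses in $S$ can be eliminated exactly. Write $x=(p_i)_{i\in K}$, and for $i\in K$ put
\[
 V_{i\alpha}=e^{\kappa(E_{i\alpha}-\theta)}-1\quad(\alpha\in K),\qquad g_i=t-\sum_{\alpha\in S}(w_{i\alpha}-1).
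\]
Then $J_\alpha=e^{\kappa\theta}\big(1+(V^Tx)_\alpha\big)$ for $\alpha\in K$, and $\sum_{\alpha\in S}J_\alpha=m+t-g\cdot x$. By Jensen's inequality, $\Phi(p)-kf_K\kappa\theta$ is at most
\[
 \Psi(x)=mf_S\ln\Big(1+\frac{t-g\cdot x}{m}\Big)+f_K\sum_{\alpha\in K}\ln\big(1+(V^Tx)_\alpha\big).
\]
Equality holds when the $J_\alpha$, $\alpha\in S$, are equal. For small $x$ this determines unique probabilities $p_\alpha$, $\alpha\in S$, all close to $1/m$. If $V$ is invertible, $\Psi$ is strictly concave. In that case, if a sufficiently small $x$ with support $T$ maximizes $\Psi$ over $x\ge0$, then the optimum is unique and the active set is $S\cup T$.

The gradient of $\Psi$ at the origin is
\begin{equation}
 u(\kappa)=f_KV\one-\frac{mf_S}{m+t}\,g .
 \label{u}
\end{equation}
The negative Hessian there is $f_KVV^T+mf_S\,gg^T/(m+t)^2$. Wherever $u=0$, it equals
\begin{equation}
 VDV^T,\qquad D=f_K\,\mathrm{Id}+\frac{f_K^2}{mf_S}\one\one^T .
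 \label{hess}
\end{equation}

Call the instance \emph{symmetric} if each response $i\in K$ gains $\theta'$ from every other nutrient in $K$, and $s_\alpha$ from nutrient $\alpha\in S$, where $\theta'$ and $s_\alpha$ do not depend on $i$. All components of $u$ then equal one function $u_0(\kappa)$.

\begin{lemma}\label{amplify}
Consider a symmetric instance with $0\le\theta\le\theta'$, in which $\theta'$ and all $s_\alpha$ lie in $(0,\sigma)$ and the $s_\alpha$ are distinct. Suppose that $u_0\ge0$ and that $u_0(\kappa_0)=0$ for some $\kappa_0>0$. Then an arbitrarily small change in the crosstalk of the responses in $K$ produces a cascade in which $S\cup T$ is an active set for every $T\subseteq K$. At least $k-1$ responses exit in this cascade.
\end{lemma}

The proof uses a fact about quadratic programs. For symmetric positive definite $H$, let $z(h)$ maximize $(q+hd)\cdot z-\frac12z\cdot Hz$ over $z\ge0$. We say that $z(h)$ has \emph{strict support} $T$ if $z_i>0$ for $i\in T$ and $(Hz-q-hd)_i>0$ for $i\notin T$.

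\begin{lemma}\label{fold}
For every $k$ and every $\delta\in(0,1)$ there are a symmetric $k\times k$ matrix $H$ with $\|H-\mathrm{Id}\|<\delta$, vectors $q,d\in\mathbb R^k$, and a monic quadratic polynomial $\Pi$ with the following property. For each $T\subseteq\{1,\dots,k\}$ there is a real number $h_T$ such that $z(h_T)$ has strict support $T$ and
\begin{equation}
 \one\cdot z(h_T)=\Pi(h_T).
 \label{parabola}
\end{equation}
\end{lemma}

We prove this in Appendix~B by adding one variable at a time, so that the old path is traversed once in each direction. That device is taken from \cite{murty,fathi,my}, and the approximation of a parabola by repeated folding appears in \cite{yarotsky}. The additional requirement here is that \eqref{parabola} hold with $H$ arbitrarily close to the identity. Normalization couples all the responses in $K$ through the term $\one\one^T$ in \eqref{hess}, and weak crosstalk cannot remove this coupling. Equation \eqref{parabola} cancels it against the curvature of $u_0$.

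We now prove Lemma~\ref{amplify}. At $\kappa_0$ we have $u_0=\dot u_0=0$ and $\ddot u_0\ge0$. Since $\theta\le\theta'<1$, the matrix $V_0=V(\kappa_0)$ is a positive multiple of $\mathrm{Id}$ plus a nonnegative multiple of $\one\one^T$. It commutes with $D$, and
\[
 V_0DV_0^T=\lambda_1\mathrm{Id}+\lambda_2\one\one^T,\qquad\lambda_1,\lambda_2>0 .
\]

\medskip\noindent{\bf Tuning the gradient.}
The function $u_i$ depends on the rows in $K$ only through row $i$. For $\alpha\in S$,
\[
 \frac{\partial u_i}{\partial E_{i\alpha}}=\frac{mf_S\,\kappa}{m+t}\,e^{\kappa s_\alpha}.
\]
Three of these functions, with distinct $s_\alpha$, have a nonzero Wronskian at $\kappa_0$. By the implicit function theorem, small changes in three such entries give $(u_i,\dot u_i,\ddot u_i)(\kappa_0)$ any prescribed value near $(0,0,\ddot u_0(\kappa_0))$. This remains true after small changes in the other entries of row $i$, and the required entries depend continuously on the data. We fix these neighborhoods first, and make all later choices small enough to stay within them.

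\medskip\noindent{\bf Tuning the Hessian.}
Apply Lemma~\ref{fold} with small $\delta$, and put $M=\lambda_1H+\lambda_2\one\one^T$. As $\delta\to0$, the matrix $M^{1/2}D^{-1/2}$ tends to $V_0$. Thus there is a positive diagonal matrix $\Lambda$, close to $\mathrm{Id}$, such that $\Lambda M^{1/2}D^{-1/2}$ has the same diagonal as $V_0$. Change the off-diagonal entries $E_{i\alpha}$, $i,\alpha\in K$, so that $V(\kappa_0)$ equals this matrix. Then $VDV^T=\Lambda M\Lambda$ at $\kappa_0$.

\medskip\noindent{\bf The local limit.}
Choose $\gamma>0$ close to $\ddot u_0(\kappa_0)/2$, and define
\[
 U(h)=\frac{\gamma}{\lambda_2}\big[\lambda_1(q+hd)+\lambda_2\Pi(h)\one\big].
\]
For small $\eta\ge0$, tune the gradient so that at $\kappa_0$
\[
 u=\eta^2\Lambda U(0),\qquad\dot u=\eta\Lambda U'(0),\qquad\ddot u=2\gamma\Lambda\one .
\]
Fix $h$ and set $\kappa=\kappa_0+\eta h$. Then $u(\kappa)=\eta^2\Lambda U(h)+o(\eta^2)$ as $\eta\to0$. By \eqref{hess},
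\[
 \eta^{-4}\big[\Psi(\eta^2v)-\Psi(0)\big]\longrightarrow\Lambda U(h)\cdot v-\tfrac12\,v\cdot\Lambda M\Lambda v ,
\]
locally uniformly in $v$, together with the gradients. Take $h=h_T$ and $v_T=(\gamma/\lambda_2)\Lambda^{-1}z(h_T)$. By \eqref{parabola}, the gradient of the limit at $v_T$ is
\[
 \frac{\gamma\lambda_1}{\lambda_2}\,\Lambda\big(q+h_Td-Hz(h_T)\big).
\]
This vanishes on $T$ and is negative off $T$. Hence $v_T$ is the unique maximizer of the limit over $v\ge0$.

By concavity, the maximizers for $\eta>0$ converge to $v_T$. For small $\eta$ they are positive on $T$, and they vanish off $T$ because the gradient is negative there. Thus $S\cup T$ is the active set at $\kappa_0+\eta h_T$. One small $\eta$ serves all $2^k$ sets.

Finally, if two responses never exit, it cannot happen that each is at some time active without the other. So at most one response in $K$ fails to exit. \done

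\section{Asymptotics of the crosstalk tolerance}

The hypotheses (a) and (b) of \cite{dri} define three classes of instances, and each has a different tolerance.

\subsection{Three classes}

\noindent{\bf (i) Equal benefits.}
Among instances with equal benefits and crosstalk at most $\sigma$, let $X(n,\sigma)$ be the largest number of responses that exit. Let $R(n,\sigma)$ be the largest number of distinct active sets in one cascade.

\begin{theorem}\label{main}
Let $k_*=n-2/(n\sigma)$, and let $C$ be the constant of Lemma~\ref{upper}. For all $n\ge2$ and $0<\sigma<1$,
\[
 k_*-9\le X(n,\sigma)\le(k_*+C)_+,\qquad 2^{k_*-8}\le R(n,\sigma)\le(n+1)\,2^{(k_*+C)_+}.
\]
In particular, the tolerance for equal benefits is $2/n^2+O(n^{-3})$, and for each fixed $\nu>0$,
\[
 \lim_{n\to\infty}\frac1n\log_2R\Big(n,\frac{\nu}{n^2}\Big)=\Big(1-\frac2\nu\Big)_+ .
\]
\end{theorem}

For the upper bounds, rank the nutrients by decreasing frequency. By Lemma~\ref{upper}, the response of rank $r$ can exit only if $r-1\ge2/\varepsilon-C$. There are at most $(k_*+C)_+$ such ranks. The active sets, restricted to the responses that never exit, form a chain with at most $n+1$ members. This gives the bound on $R$.

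For the lower bounds, suppose first that $\varepsilon\le1/2$, and put $m=\lceil2/\varepsilon\rceil+4$. If $m\ge n$ there is nothing to prove. Otherwise take a symmetric instance with $\theta=0$ and $\theta'=s$. By \eqref{u}, $u_0$ is a positive multiple of $f_K/f_S-\phi(\kappa)$, where
\[
 \phi(\kappa)=\frac{t-\sum_{\alpha\in S}(e^{\kappa s_\alpha}-1)}{(1+t/m)\,\big(t+(k-1)(e^{\kappa s}-1)\big)} .
\]
Consider first the case where all $s_\alpha$ equal $s\le\sigma$. From $(e^{\kappa s}-1)/t=s-\frac12s(1-s)\kappa+O(\kappa^2)$ we get
\[
 \phi(0)=\frac{1-ms}{1+(k-1)s}>0,\qquad
 \frac{\dot\phi(0)}{\phi(0)}=\frac{(n-1)s(1-s)}{2(1-ms)\big(1+(k-1)s\big)}-\frac1m .
\]
At $s=\sigma$ the derivative is positive, because
\[
 m(n-1)\sigma(1-\sigma)\ge\varepsilon\big(m-\tfrac32\big)>2(1+\varepsilon)\ge2(1-m\sigma)\big(1+(k-1)\sigma\big).
\]
It remains positive if $s$ and the $s_\alpha$ are distinct numbers slightly below $\sigma$. Since $\phi\to0$ as $\kappa\to\infty$, its maximum is attained at some $\kappa_0>0$. Set $f_K/f_S=\phi(\kappa_0)$. Then Lemma~\ref{amplify} applies, with $k\ge k_*-5$.

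If $\varepsilon>1/2$, we use the instance built for crosstalk $1/(2n)$. It has $k=n-8\ge k_*-8$, and again there is nothing to prove if $n\le8$. This establishes the lower bounds.

Thus there are no exits for $\sigma\le2/\big(n(n+C)\big)$, and exits are possible for $\sigma>2/\big(n(n-9)\big)$ when $n\ge10$. The last two assertions follow. \done

\noindent{\bf (ii) Equal benefits and equal frequencies.}

\begin{theorem}\label{both}
Consider instances with equal benefits, equal frequencies and crosstalk at most $\sigma$. If $\sigma\le1/(Cn)$, every cascade is monotone. For every $\sigma\in(0,1)$, some cascade has at least $2^{\,n-1/\sigma-2}$ distinct active sets. For $n\ge5$ the tolerance lies between $1/(Cn)$ and $1/(n-3)$.
\end{theorem}

The first assertion is Lemma~\ref{upper} with $L=0$. For the second, put $m=\lfloor1/\sigma\rfloor+2$, and assume $m<n$, the claim being otherwise trivial. Take the symmetric instance with
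\[
 f_S=f_K=\frac1n,\qquad\theta=\theta'=\frac1{m-1}<\sigma,\qquad s_\alpha=s+\delta_\alpha .
\]
Here $V=\tau\,\mathrm{Id}$, where $\tau=e^{\kappa(1-\theta)}-1$. By \eqref{u}, $u_0>0$ when $\tau\ge m$. When $\tau<m$, $u_0$ has the sign of $s-\phi(\kappa)$, where now
\[
 \phi(\kappa)=\frac1\kappa\ln\frac{(1+t/m)(1-\tau/m)}{m^{-1}\sum_{\alpha\in S}e^{\kappa\delta_\alpha}} .
\]
Suppose first that all $\delta_\alpha=0$. Since $t\ge\tau$,
\[
 \Big(1+\frac tm\Big)\Big(1-\frac\tau m\Big)\le\frac{m+t}{m+\tau}\le\frac{1+t}{1+\tau}=e^{\kappa\theta},
\]
so $\phi\le\theta$. Expanding at the origin gives
\[
 \phi(0)=\frac\theta m,\qquad\dot\phi(0)=\frac{(m-1)-(m+1)(1-\theta)^2}{2m^2}=\frac{3m-5}{2m^2(m-1)^2}>0 .
\]
Now take the $\delta_\alpha$ small and distinct. This changes $\phi$ by at most $\max|\delta_\alpha|$ and keeps $\dot\phi(0)$ positive. Since $\phi\to-\infty$ as $\tau\uparrow m$, its maximum is attained at an interior point $\kappa_0$. Set $s=\phi(\kappa_0)$. Each $s_\alpha$ lies within $2\max|\delta_\alpha|$ of $[\theta/m,\theta]$, and hence in $(0,\sigma)$. Lemma~\ref{amplify} applies with $k\ge n-1/\sigma-2$. If $n\ge5$ and $\sigma>1/(n-3)$, then $k\ge2$ and some response exits. \done

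\noindent{\bf (iii) Equal frequencies.}

\begin{theorem}\label{zero}
For every $n\ge400$ and every $\sigma\in(0,1)$, there is an instance with equal frequencies and crosstalk at most $\sigma$ in which a response exits.
\end{theorem}

Let $r=\lfloor n/8\rfloor$ and $\Delta=\ln5/\ln4$, and let $\ell$ be large. Split $\{4,\dots,n\}$ into a set $Z$ of size $r$ and its complement $Z'$. The first three rows of $E$ are
\[
\begin{array}{c|ccccc}
 &\alpha=1&\alpha=2&\alpha=3&\alpha\in Z&\alpha\in Z'\\ \hline
 i=1&(\ell+1)/\sigma&0&\ell&\ell+1&0\\
 i=2&0&(\ell+1)/\sigma&0&\ell&\ell\\
 i=3&0&0&\ell+\Delta&0&0
\end{array}
\]
Every other response has cognate benefit $1$ and no crosstalk. These other responses are dominated by response $2$ and are never used.

Fix $\kappa$. Multiplying a column of $w$ by a constant does not affect the maximizer. After such rescaling, $e^{n\Phi}$ converges uniformly as $\ell\to\infty$ to
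\[
 p_1\,p_2^{\,n-r-2}\,(p_1+e^{\kappa\Delta}p_3)\,(e^\kappa p_1+p_2)^r .
\]
The three limiting rows are linearly independent. Hence the maximizer is unique for large $\ell$, and it converges to the unique maximizer of the limit.

In the limit problem, the best point on the face $p_3=0$ satisfies
\[
 np_1=2+\frac{re^\kappa p_1}{1+tp_1},\qquad c_3=\frac{e^{\kappa\Delta}}{np_1}.
\]
At $e^\kappa=4$ we have $np_1\le2+np_1/2$, so $c_3\ge5/4$. The maximizer therefore has $p_3>0$. At $e^\kappa=16$ we have $n(1+15p_1)>16r\ge2n-14$, so $np_1>25$ and $c_3<1$. The best point on the face is then the maximizer, and \eqref{kkt} is strict for response $3$. Both conclusions persist for large $\ell$. Response $3$ is thus active at $\kappa=\ln4$ and inactive at $\kappa=\ln16$. \done

\subsection{Discussion}

The proof of Lemma~\ref{upper} shows where the constant in $2/n^2$ comes from. A response that gains $\sigma$ from every other nutrient has a relative advantage of about $n\sigma$ when information is expensive. This advantage fades at a rate of up to $n\sigma/2$ as $\kappa$ grows. Meanwhile, the gain from cheaper information is shared among the $m$ active responses, and favors each at a rate of about $1/m$. An exit becomes possible when $n\sigma/2>1/m$, and $m$ can be as large as $n$. The exiting response must serve a relatively rare nutrient, so equal frequencies suppress this mechanism. The example in class (iii) works differently, and relies on cognate benefits of very different sizes.

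Our results do not contradict the simulations in Fig.~4 of \cite{dri}, where cognate benefits and unnormalized frequencies are uniform on $[0.5,1.5]$ and each crosstalk term is uniform on $[0,\sigma E_{ii}]$. They do limit what can be inferred from them. In the examples of Theorem~\ref{main} we have $1/3<f_K/f_S<1$. Their active sets also survive small perturbations of all parameters, since the optimality conditions are strict. For every $\sigma\in(0,1)$, that ensemble therefore gives positive probability to cascades with at least $2^{k_*-8}$ active sets. The examples are finely tuned, and we do not claim that this probability is appreciable.

\section{Conclusion}

The two conditions that guarantee orderly recruitment of perfectly specific responses behave very differently under crosstalk. Equal benefits tolerate crosstalk up to about $2/n^2$. Equal frequencies alone tolerate none once $n\ge400$, and the two conditions together tolerate crosstalk of order $1/n$. For equal benefits we have also found, at every level of crosstalk, the largest number of responses that can exit up to an additive constant, and the largest number of active sets up to a factor $O(n)$.

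Two questions remain open. We have not determined the constant in the $1/n$ tolerance. Also, our upper bound counts distinct active sets. A set may recur, so beyond the threshold we have only a lower bound on the number of transitions.

\section{Appendix}

\subsection{No exits when $t>100n$}

We keep the notation of Lemma~\ref{upper}, and show that \eqref{exit} is impossible for $t>100n$. Let $\omega=e^{\kappa\sigma}$. The function $(1+t)^{2\sigma}/t$ is decreasing, so
\begin{equation}
 \frac{n\omega^2}{t}\le\frac{e^{6\varepsilon}}{100}\le\frac1{50}.
 \label{small}
\end{equation}
Put $\rho_\alpha=\dot J_\alpha/J_\alpha$, $\bar\rho=\max_\alpha|\rho_\alpha|$, and $Q=\omega\|\dot p\|_1$.

For $j\in A$ the numbers $w_{j\alpha}y_\alpha$ sum to one. Since $y_\alpha\le\mu<1/t$, those with $\alpha\ne j$ sum to at most $n\omega/t$. Differentiating $c_j=1$ gives $\sum_\alpha w_{j\alpha}y_\alpha(E_{j\alpha}-\rho_\alpha)=0$, and therefore
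\begin{equation}
 |\rho_j-1|\le\frac{2n\omega}{t}(1+\bar\rho)\le\frac{1+\bar\rho}{25}\qquad(j\in A).
 \label{rho}
\end{equation}

Write $J_\alpha=e^\kappa p_\alpha+\Gamma_\alpha$, where $\Gamma_\alpha=\sum_{j\neq\alpha}p_jw_{j\alpha}\le\min(\omega,J_\alpha)$. Then
\begin{equation}
 -Q\le\dot\Gamma_\alpha\le Q+\sigma\Gamma_\alpha .
 \label{Gamma}
\end{equation}
For $j\in A$ we have $e^\kappa\dot p_j=(\rho_j-1)J_j+\Gamma_j-\dot\Gamma_j$. We sum absolute values over $A$, using $\sum_jJ_j\le e^\kappa+n\omega\le2t$, and obtain
\[
 e^\kappa\|\dot p\|_1\le4n\omega(1+\bar\rho)+n(\omega+Q).
\]
By \eqref{small} this gives $Q\le(5+4\bar\rho+Q)/50$, that is, $Q\le(5+4\bar\rho)/49$.

For $\alpha\notin A$ we have $p_\alpha=\dot p_\alpha=0$, so \eqref{Gamma} and $J_\alpha\ge1$ give $|\rho_\alpha|\le Q+\sigma$. Together with \eqref{rho}, this forces $\bar\rho\le2$, and hence $Q\le13/49$. Now \eqref{rho} gives $\rho_i\ge22/25$. But \eqref{exit} and \eqref{Gamma} give $\rho_i\le Q+\sigma<22/25$, a contradiction. \done

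\subsection{Proof of Lemma~\ref{fold}}

Let $F(h)=\Pi(h)-\one\cdot z(h)$. The set of $h$ for which $z(h)$ has strict support $T$ is defined by strict affine inequalities, so it is an open interval, and $F$ is continuous on it. It suffices to arrange that $F$ takes both signs on each of these $2^k$ intervals. We do this by induction on $k$. For $k=0$, take $\Pi(h)=h^2-1$.

Suppose that $H,q,d$ and $\Pi(h)=h^2+\pi_1h+\pi_0$ have this property for $k$ variables. For large $\ell$, put $\beta=4\ell-2\pi_1$ and $\zeta=-2d/\beta$. Add a variable with index $0$ by setting
\[
 \tilde H=\begin{pmatrix}1&\zeta^T\\ \zeta&H\end{pmatrix},\qquad
 \tilde q=\begin{pmatrix}0\\ q-\ell d\end{pmatrix},\qquad
 \tilde d=\begin{pmatrix}\beta\\ -d\end{pmatrix},\qquad
 \tilde\Pi(h)=h^2+\frac\beta2h+\Pi(-\ell).
\]
Since $\zeta\to0$, we have $\|\tilde H-\mathrm{Id}\|<\delta$ for large $\ell$. Direct expansion gives
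\begin{equation}
 \tilde\Pi(-\ell-h)=\tilde\Pi(\ell+h)-\beta(\ell+h)=\Pi(h).
 \label{id}
\end{equation}
Fix $h$ such that $z(h)$ has strict support $T$ and $F(h)\ne0$. We examine the new problem at two parameter values.

At the value $-\ell-h$, the linear term is $\big(-\beta(\ell+h),\,q+hd\big)$. The vector $(0,z(h))$ has slack $\zeta\cdot z(h)+\beta(\ell+h)$ in coordinate $0$, which is positive for large $\ell$. It is therefore the solution, with strict support $T$. By \eqref{id}, $\tilde F(-\ell-h)=F(h)$.

At the value $\ell+h$, let $\hat z$ solve the $k$-variable problem with matrix $H-\zeta\zeta^T$ and linear term $q+hd$. As $\ell\to\infty$ it converges to $z(h)$, and it has strict support $T$ for large $\ell$. Put $\hat z_0=\beta(\ell+h)-\zeta\cdot\hat z$, which is positive for large $\ell$. Using $\beta\zeta=-2d$,
\[
 \tilde H\begin{pmatrix}\hat z_0\\ \hat z\end{pmatrix}-\tilde q-(\ell+h)\tilde d
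 =\begin{pmatrix}0\\ (H-\zeta\zeta^T)\hat z-q-hd\end{pmatrix}.
\]
Thus $(\hat z_0,\hat z)$ is the solution, with strict support $T\cup\{0\}$. By \eqref{id},
\[
 \tilde F(\ell+h)=\Pi(h)+\zeta\cdot\hat z-\one\cdot\hat z\longrightarrow F(h).
\]

We apply this to two values of $h$ for each $T$, one for each sign of $F$. A single large $\ell$ serves these finitely many values, which completes the induction. \done

\begin{thebibliography}{99}
\bibitem{dri} S.~G. Das, M.~Rao, and G.~Iyengar, Cascade of transitions in molecular information theory, arXiv:1804.03827 (2018).
\bibitem{erokhin} V.~Erokhin, $\varepsilon$-entropy of a discrete random variable, Theory Probab. Appl. {\bf 3}, 97 (1958).
\bibitem{cdl} A.~Caplin, M.~Dean, and J.~Leahy, Rational inattention, optimal consideration sets, and stochastic choice, Rev. Econ. Stud. {\bf 86}, 1061 (2019).
\bibitem{berger} T.~Berger, {\it Rate Distortion Theory} (Prentice-Hall, 1971).
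\bibitem{rose} K.~Rose, A mapping approach to rate-distortion computation and analysis, IEEE Trans. Inf. Theory {\bf 40}, 1939 (1994).
\bibitem{abot} S.~Agmon, E.~Benger, O.~Ordentlich, and N.~Tishby, Critical slowing down near topological transitions in rate-distortion problems, Proc. IEEE ISIT (2021), arXiv:2103.02646.
\bibitem{agmon} S.~Agmon, Root tracking for rate-distortion: Approximating a solution curve with higher implicit multivariate derivatives, IEEE Trans. Inf. Theory {\bf 70}, 1540 (2024).
\bibitem{zou} J.~Zou, T.~Shan, L.~Fan, J.~Gao, and J.~Wang, The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate, arXiv:2612.40972.
\bibitem{murty} K.~G. Murty, Computational complexity of complementary pivot methods, Math. Programming Study {\bf 7}, 61 (1978).
\bibitem{fathi} Y.~Fathi, Computational complexity of LCPs associated with positive definite symmetric matrices, Math. Programming {\bf 17}, 335 (1979).
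\bibitem{gjm} B.~G\"artner, M.~Jaggi, and C.~Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. {\bf 3}, 168 (2012).
\bibitem{my} J.~Mairal and B.~Yu, Complexity analysis of the Lasso regularization path, Proc. ICML (2012), arXiv:1205.0079.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, {\it Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~10.
\bibitem{yarotsky} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks {\bf 94}, 103 (2017).
\end{thebibliography}

\end{document}
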